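# Node Deletion in Non-Parametric EM: A Short Proof of NP-Completeness Using Cancelling Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor networks often report incomplete data. Davidson and Ravi proposed to repair such data with an expectation maximization (EM) algorithm on an Ising model, and proved that its M-step, Minimum Energy Node Deletion (MEND), is **NP**-complete. Their proof rests on the hardness of Exact Cover by 3-Sets. We give a shorter proof that uses only Cook's theorem. Each clause of a formula is represented by two nodes with opposite labels, whose energies cancel. The solutions of the resulting instance are exactly the satisfying assignments. A small extension shows that MEND stays **NP**-hard when the filled-in labels are the unique optimum of the E-step, a case that the original reduction does not cover.

**Keywords:** Sensor Networks, Expectation Maximization, Ising Model, Node Deletion, NP-completeness.

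## 1 Introduction and Motivation

Lost packets and faulty devices leave gaps in the data collected by a sensor network. Davidson and Ravi [3] fill these gaps by treating the network as a graph whose nodes carry labels $\pm 1$ and lowering its Ising energy in two alternating steps. The E-step chooses labels for the nodes with missing readings. The M-step deletes observed nodes, subject to every node with a missing reading staying connected to some observed node. They show that the E-step is a minimum cut computation, whereas the M-step problem is **NP**-complete [3, Theorem 5.1]. The second result is the subject of this paper.

The proof in [3] is the only one we know of. (A later manuscript of Davidson [2] considers EM over several classes of graph models, but we could consult only the opening of its abstract.) The proof takes the incidence graph of an instance of Exact Cover by 3-Sets (X3C). It checks the two directions of the reduction separately, and determines the number of surviving nodes by a counting argument with two cases. That bookkeeping could be trimmed, but the hardness would still come from X3C. The standard proof for X3C passes from Satisfiability through 3-Satisfiability to 3-Dimensional Matching, with its truth-setting, satisfaction-testing and garbage-collection components [5, Section 3.1].

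We replace this whole chain by one reduction from Satisfiability, which is shorter than the proof in [3] alone. It has no case analysis, and both directions follow from a single description of the solutions. Two of its ingredients are borrowed. The use of a bipartite graph to turn the connectivity requirement into a covering requirement is from [3]. The encoding of a truth assignment as a set of at most $n$ literals that meets all $n$ complementary pairs is a textbook device, used for Vertex Cover in [5] and familiar for Hitting Set and Dominating Set. What we add is a cancelling pair of nodes for each clause, which makes exact covers unnecessary.

Section 2 fixes the model and Section 3 explains the idea. Section 4 recalls, for completeness, why the E-step takes polynomial time. Section 5, which depends only on the definitions in Section 2, contains the new proof and its extension. Section 6 concludes.

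## 2 The Non-Parametric Model

A network is a simple undirected graph $G(V,E)$ together with a set $P \subseteq V$ of *preassigned* (observed) nodes. The nodes in $V-P$ are those with missing readings.

**Definition 2.1.** *Given labels $\ell(v)\in\{+1,-1\}$ for all $v\in V$, the **energy** of $G$ is*

$$H(G) = -\sum_{\{u,v\}\in E} \ell(u)\,\ell(v).$$

Thus a *conflict edge*, whose ends have different labels, contributes $+1$. An *agreement edge*, whose ends have the same label, contributes $-1$.

It is convenient to describe a deletion by the nodes that are kept.

**Definition 2.2.** *For $S\subseteq P$, let $G_S$ be the labeled graph that remains when the nodes of $P-S$ and their edges are deleted. The set $S$ has the **path property** if every node of $V-P$ is joined by a path in $G_S$ to a node of $S$.*

## 3 The Reduction - A Sketch

Suppose that all the neighbors of a node $v\in V-P$ lie in $P$. The node $v$ then has two effects. It imposes a constraint, since one of its neighbors must be kept. It also imposes a cost, which depends on which neighbors are kept. When all edges are conflict edges, as in [3], covering $v$ twice costs more than covering it once, and this leads to exact covers.

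Now give $v$ a copy with the same neighbors and the opposite label. The constraint is unchanged, and the two costs add up to zero. The pair therefore says "keep at least one of these nodes" and nothing else. In other words, it is a clause.

## 4 Complexity of the E-Step

**Minimum Energy Label Assignment (MELA)**

*Instance:* A graph $G(V,E)$, a set $P\subseteq V$, and labels on $P$.

*Requirement:* Extend the labels to $V$ so as to minimize $H(G)$.

The following argument is not new. It is the classical correspondence between binary labelings and cuts [6, 7], which is also used in [3].

**Proposition 4.1.** *MELA can be solved in $O(|V|+|E|)$ time plus at most one minimum $s$-$t$ cut computation in an unweighted multigraph with at most $|V|$ nodes and $|E|$ edges.*

**Proof:** If all nodes of $P$ have the same label, give that label to every node. Otherwise, merge the $+1$ nodes of $P$ into a node $s$ and the $-1$ nodes of $P$ into a node $t$, keeping parallel edges and discarding loops. Extending the labels amounts to placing each other node on the side of $s$ or on the side of $t$. The conflict edges are the edges that cross this cut. If there are $c$ of them, the energy is $2c-|E|$, so a minimum cut is optimal. ■

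Augmenting paths [4] therefore solve MELA in $O(|V|+|E|^2)$ time. We do not claim the bound $O(|E|+|V|\log|V|)$ stated in [3, Theorem 4.2]. It would follow from Proposition 4.1 and the minimum $s$-$t$ cut bound that [3] attributes to Stoer and Wagner [8]. However, the bound in [8] is for one phase of a global minimum cut algorithm, in which $s$ and $t$ cannot be prescribed.

## 5 Complexity of the M-Step

### 5.1 A Direct Reduction from Satisfiability

The decision problem of [3], written in terms of the kept set, is the following.

**Minimum Energy Node Deletion (MEND)**

*Instance:* A graph $G(V,E)$ with labels $\pm1$ on all nodes, a set $P\subseteq V$, and an integer $B$.

*Question:* Does some $S\subseteq P$ with the path property satisfy $H(G_S)\le B$?

We call such a set $S$ a *solution*. The only outside result we use is Cook's theorem [1, 5], which states that the next problem is **NP**-complete.

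**Satisfiability (SAT)**

*Instance:* Variables $x_1,\dots,x_n$ and a list of clauses, each a nonempty subset of the literals $x_1,\bar x_1,\dots,x_n,\bar x_n$.

*Question:* Does some truth assignment make a literal of every clause true?

We identify a truth assignment with its set of true literals.

**Theorem 5.1** (Davidson and Ravi [3]). *MEND is **NP**-complete.*

**Proof:** A solution can be checked by a graph search and a sum over the edges, so MEND is in **NP**. Given a SAT instance, let $P$ be the set of its $2n$ literals, all labeled $+1$, and let $B=n$. The remaining nodes and the edges are as follows.

(a) For each variable $x_i$, there is one node labeled $-1$, adjacent to $x_i$ and $\bar x_i$.

(b) For each clause, there are two nodes, labeled $+1$ and $-1$, each adjacent to the literals of the clause.

This takes polynomial time, and every edge has exactly one end in $P$. The edges at a literal that occurs in $d$ clauses contribute $1+d-d=1$ to the energy. Hence, for every $S\subseteq P$,

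$$H(G_S)=|S|. \tag{5.1}$$

A node of $V-P$ has neighbors only in $P$, so it has a path to $S$ in $G_S$ if and only if it has a neighbor in $S$. The solutions are therefore the sets of at most $n$ literals that meet each of the $n$ disjoint pairs $\{x_i,\bar x_i\}$ and each clause. These are exactly the satisfying assignments. ■

### 5.2 Labels Produced by the E-Step

Theorem 5.1 is now proved, with arbitrary labels allowed as in the proof in [3]. Within the EM algorithm, however, the labels on $V-P$ come from the E-step, as a note in the problem statement of [3] points out. Neither reduction enforces this. In the instances of [3] every edge is a conflict edge, so those labels in fact maximize the energy. One extra set of nodes shows that the problem stays hard if the note is read as a restriction on the input.

**Theorem 5.2.** *MEND is **NP**-hard even on bipartite instances in which the labels on $V-P$ are the unique optimal solution of MELA for the given labels on $P$.*

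**Proof:** Add the $n$ clauses $\{x_i,\bar x_i\}$ to the SAT instance, which does not change its satisfying assignments. Build the graph of Theorem 5.1, and let $M$ be its set of nodes labeled $-1$. Add to $P$ a set $A$ of $2n+1$ new nodes, each labeled $-1$ and adjacent to all of $M$. Let $B=n-|A||M|$. The construction takes polynomial time, and every edge still joins $P$ to $V-P$.

Each node of $V-P$ agrees with a strict majority of its neighbors. Indeed, a clause node labeled $+1$ has at least one neighbor and agrees with all of them, while a node of $M$ agrees with $2n+1$ neighbors and disagrees with at most $2n$. No two nodes of $V-P$ are adjacent, so their labels can be optimized separately. The given labels are thus the unique optimum of MELA.

For $S\subseteq P$, let $T=S-A$ be its set of literals. All edges at $A$ are agreement edges, so (5.1) becomes

$$H(G_S)=|T|-|S\cap A|\,|M|.$$

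If $S$ is a solution, this gives $|T|\le n$. The clause nodes labeled $+1$ are adjacent only to literals, so $T$ meets every clause, including the $n$ added pairs. Hence $T$ is a satisfying assignment. Conversely, if $T$ is a satisfying assignment, then $T\cup A$ has the path property and gives energy exactly $B$. ■

## 6 Conclusion and Future Work

Two nodes with the same preassigned neighbors and opposite labels impose a clause at no cost in energy. This observation takes the **NP**-completeness of the M-step directly from Cook's theorem, and it extends to labels computed by the E-step. Like the reduction in [3], ours places no geometric restriction on the graph. A natural next question is whether an equally short proof exists for networks in the plane whose edges are determined by a transmission range.
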